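# Sign-Rank, Diameter and the Number of Cyclic Disks in Games Without Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vadori and Savani showed that the sign pattern of a cyclic game without ties is reproduced by a sum of cyclic disks, and conjectured that half its sign-rank $r$ is enough disks. The decomposition they learn also makes these disks orthogonal to a positive vector. We show that under this requirement, an $n$-player game of sign-rank four needs $\lfloor (n-1)/2\rfloor$ disks for exact recovery of its signs, the largest number possible. The cause is a sharp inequality: a symmetric zero-sum game with no ties and a fully mixed equilibrium has diameter at most its rank plus one. Conversely, $r+\lceil\Delta/2\rceil$ such disks suffice at diameter $\Delta$. If the disks must instead share a prescribed maximal cycle, we replace the known bound, linear in $n$, by $r+6$, and show that $r/2$ can be too few. With neither requirement, $r/2$ cyclic disks suffice for every non-transitive game without ties.

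## 1 INTRODUCTION

A single rating per player cannot describe a population in which $x$ beats $y$, $y$ beats $z$, and $z$ beats $x$. Rating systems for such populations therefore split the payoff matrix into antisymmetric matrices of rank two, called *disks* [2, 3, 4]. Each disk costs two parameters per player.

Vadori and Savani [1] ask the disks to reproduce only who beats whom. The smallest conceivable number of disks is then $r/2$, where $r$ is the least rank of an antisymmetric matrix with the right signs. For a cyclic game without ties, they prove that the disks can all be taken cyclic, with a common maximal cycle (their Theorem 3). Their bound on the number of disks lies between $n-5$ and $2n-5$, depending on the game (their Corollary 3.1). Their Conjecture 1 asserts that a game without ties is cyclic exactly when cyclic disks achieve its sign-rank.

Their learning architecture guarantees cyclicity by another route: it makes the disks orthogonal to a positive vector. We show that the two routes have very different costs.

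Rajkumar, Veerathu and Mir [5] study the unconstrained rank $r$. They characterize the case $r=2$ and give spectral and combinatorial bounds in general. Antisymmetric matrices with a positive kernel vector have been studied through Pfaffians by Kaplansky [6], and by Geiger, Knebel and Frey [7], who look for sign patterns that force such a vector. We ask instead how large a rank such a vector forces. We know of no earlier result on this question, and of no improvement to the bound of [1].

**Outline of the paper.** Section 2 treats disks orthogonal to a positive vector. Section 3 treats disks with a common cycle, then cyclic disks with no further condition. Proofs are in the appendix.

**Our contributions.** All results concern games without ties and exact recovery of signs.

*A rank–diameter inequality.* If a game has a fully mixed equilibrium, any player can be reached from any other by a chain of at most rank plus one wins (Theorem 1).

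*The cost of orthogonality.* For a cyclic game of diameter $\Delta$, the decomposition learnt in [1] needs between $\max(r/2,\lfloor\Delta/2\rfloor)$ and $r+\lceil\Delta/2\rceil$ disks (Theorem 2). One explicit game of sign-rank four needs as many as any game of its size (Corollary 1).

*The cost of a common cycle.* Here $r+6$ disks suffice, whatever the number of players (Theorem 3).

*The conjecture.* Its "only if" direction is false under either requirement and true under neither. Without these requirements, its "if" direction is false (Corollary 1, Propositions 2 and 3).

## 2 ORTHOGONAL CYCLIC DISKS: FROM SIGN-RANK TO DIAMETER

**Notations.** Vector inequalities are entrywise, $\odot$ is the entrywise product, $\mathbf 1$ is the all-ones vector and $e_i$ is a standard basis vector. We write $\mathrm{Disk}(u,v)=uv^T-vu^T$. Equivalently, a disk assigns a vector $z_i\in\mathbb R^2$ to each player and has entries $\det(z_i,z_j)$.

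**Setup and definitions.** We use the terminology of [1]. A *game* is a real antisymmetric $n\times n$ matrix $P$, whose scale will not matter. We write $i\to j$ if $P_{ij}>0$, and $P\sim Q$ if the two matrices have the same signs. The *sign-rank* $r$ is the least rank of an antisymmetric $Q\sim P$.

A game is *regular* if it has no zero off the diagonal. It is *transitive* if $\to$ is transitive, *cyclic* if some cycle passes once through every player, and *hybrid* otherwise. By Camion's theorem [8], a regular game with $n\ge3$ is cyclic if and only if it is strongly connected. Its *diameter* $\Delta$ is then the largest directed distance between two players.

**Definition 1. (Orthogonal decomposition)** An orthogonal decomposition of a regular game $P$ with $K$ disks is a matrix $\mathcal T+\mathcal C\sim P$ such that:

- (a) $\mathcal T_{ij}=\mu_i\mu_j(\Phi_i-\Phi_j)$ for some vectors $\Phi$ and $\mu>0$;
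- (b) $\mathcal C=\sum_{k=1}^K\mathrm{Disk}(u^k,v^k)$, where the $2K$ vectors are orthogonal to one another and to $\mu$;
- (c) $\mathcal T_{ij}P_{ij}\ge0$ and $\mathcal C_{ij}P_{ij}\ge0$ for all $i,j$.

We write $K_\perp(P)$ for the least such $K$.

Conditions (a) and (b) are built into the architecture described in [1, Section 3]. Condition (c) says that its two sign losses vanish.

Call a game $C$ *balanced* if $C\mu=0$ for some $\mu>0$, that is, if it has a fully mixed equilibrium. The case $\mu=\mathbf 1$ is the notion of cyclicity used in [3].

**Proposition 1. (Reduction to balanced games)** *If $P$ is regular and cyclic, then $2K_\perp(P)$ is the least rank of a balanced game $C\sim P$. For any regular game, $K_\perp$ is the sum of its values on the strongly connected components, with single players contributing zero.*

The next theorem is our main lower bound.

**Theorem 1. (Rank bounds diameter)** *A regular balanced game $C$ is strongly connected, and its diameter satisfies*
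$$\Delta\le \operatorname{rank}(C)+1 .$$

An optimal mixed strategy balances the subgame on its support. So in any regular game $P$, the support of an optimal strategy induces a subgame of diameter at most $\operatorname{rank}(P)+1$.

For the adjacency matrix of an undirected graph, a bound of this kind is immediate, because a shortest path gives a tridiagonal submatrix. That argument fails here. A shortest path on $n$ players of a regular game has the signs of
$$(U_n)_{ij}=2(j-i)-(j-i)^3, \tag{1}$$
in which $i\to i+1$, and $j\to i$ whenever $j\ge i+2$. This matrix has rank at most four. The proof of Theorem 1 uses balance to reduce to the positivity of a Pfaffian, which in turn follows from an inequality for convex polygons.

Up to constant factors, sign-rank and diameter are the only obstructions.

**Theorem 2. (Number of orthogonal disks)** *A regular cyclic game of sign-rank $r$ and diameter $\Delta$ satisfies*
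$$\max\left(\frac r2,\left\lfloor\frac\Delta2\right\rfloor\right)\le K_\perp(P)\le r+\left\lceil\frac\Delta2\right\rceil .$$

**Corollary 1. (Sign-rank four attains the worst case)** *Every regular cyclic game has $K_\perp(P)\le\lfloor (n-1)/2\rfloor$. For $n\ge5$, the game $U_n$ is regular and cyclic, has sign-rank four, and attains this bound.*

Taking $n$ even shows that equality occurs in Theorem 1 at arbitrarily large rank.

## 3 DECOMPOSING A GAME ALONG A PRESCRIBED CYCLE

We now drop orthogonality and turn to the setting of [1, Theorem 3].

**Theorem 3. (A bound independent of the number of players)** *Let $P$ be a regular cyclic game of sign-rank $r$, and let $\mathcal O$ be any cycle through all its players. Then $P\sim D_1+\dots+D_{r+6}$, where each $D_k$ is a disk having $\mathcal O$ as a cycle.*

Since $r/2$ disks are necessary, this is optimal up to a factor of two and an additive constant. In the proof, the vectors of $r+1$ disks scale geometrically along $\mathcal O$, which makes them respect the cycle. Four more disks remove a common positive offset, and the last one handles one remaining player.

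The bound cannot be lowered to $r/2$, even if the cycle may be chosen freely.

**Proposition 2. (A common cycle can require an extra disk)** *For $n\ge9$, no two disks that share a cycle through all players have a sum with the signs of $U_n$.*

Finally, each disk may be allowed its own cycle. The sign-rank is then achievable, but this no longer distinguishes cyclic games from hybrid ones.

**Proposition 3. (Unrelated cycles cost nothing)** *A regular game with $n\ge3$ players and sign-rank $r$ has the signs of a sum of $r/2$ cyclic disks if and only if it is not transitive.*

Thus the signs of $U_n$, for $n\ge9$, need two cyclic disks, between three and ten disks with a common cycle, and exactly $\lfloor (n-1)/2\rfloor$ disks in an orthogonal decomposition.

## 4 CONCLUSION AND FUTURE RESEARCH

For regular cyclic games, a common cycle keeps the number of disks proportional to the sign-rank. Orthogonality to a positive vector makes it $\Delta/2+O(r)$, whatever the network or training method. Basis functions cannot reduce this number, since they preserve signs.

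The coefficient of $\Delta$ in Theorem 2 is exact. We have not determined the best coefficient of $r$ in Theorems 2 and 3. In both cases it lies between $1/2$ and $1$.

## A PROOFS AND TECHNICAL COMMENTS

**Remark 1. (Ties)** Theorem 1 needs regularity. On players $0,\dots,3K$, add up the directed four-cycles $\mathrm{Disk}(e_{3k}-e_{3k+2},\,e_{3k+1}-e_{3k+3})$ for $0\le k<K$. The result annihilates $\mathbf 1$ and has rank at most $2K$, but the distance from $0$ to $3K$ is $3K$.

**Remark 2. (Exact signs)** The diameter bound concerns exact recovery. Replacing the path in the proof of Theorem 2 by a single arc gives a balanced sum of $r+1$ disks with at most one wrong pair. The sign condition on $\mathcal T$ is also needed. Without it, one can subtract $\mathrm{Disk}(A\mathbf 1/n,\mathbf 1)$ from a matrix $A\sim P$ of rank $r$, as in [2], leaving a balanced matrix of rank at most $r$.

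**Remark 3. (Cyclic triangles)** Any three vectors in the plane satisfy
$$\det(z_2,z_3)z_1+\det(z_3,z_1)z_2+\det(z_1,z_2)z_3=0. \tag{2}$$
So if three players form a cycle in a disk, a positive combination of their rows vanishes (see [5, Lemma 3]). If the disk is regular, every other player then beats one of the three and loses to another. The disk is therefore strongly connected, hence cyclic.

### A.1 Proof of Proposition 1

Consider an orthogonal decomposition. By (c), $\Phi$ does not increase along arcs. It is thus constant on each strongly connected component, and $\mathcal T$ vanishes there.

By (b), $\mathcal C\mu=0$. With (c), this makes $\mu_i\mu_j\mathcal C_{ij}$ a nonnegative circulation on the arcs of $P$. Such a circulation vanishes on arcs that lie on no cycle. So $\mathcal C$ is block diagonal, each block is balanced and has the signs of its component, and the ranks of the blocks add up to at most $2K$.

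Conversely, let $\mathcal C$ be any such block diagonal matrix, with $\mathcal C\mu=0$ and $\mu>0$. Its real Schur decomposition consists of $\operatorname{rank}(\mathcal C)/2$ disks with mutually orthogonal vectors. These vectors lie in the column space of $\mathcal C$, which is orthogonal to $\mu$. The components of a regular game are linearly ordered by $\to$. Take $\Phi$ constant on components and strictly decreasing in this order. ∎

### A.2 Proof of Theorem 1

**Lemma 1. (Two-coloured polygons)** *Let $g_0,\dots,g_k$ be the edge vectors of a convex polygon of positive area, in counterclockwise order, each coloured red or blue. Then*
$$Q:=\sum_{i<j,\ i\text{ red},\ j\text{ blue}}\det(g_i,g_j)\ \ge\ 0 .$$

**Proof.** Rotate so that $g_0$ has argument $0$. Split the list into the initial group with arguments in $[0,\pi)$ and the final group with arguments in $[\pi,2\pi)$. Within a group, $\det(g_i,g_j)\ge0$ for $i<j$. Second coordinates are nonnegative in the first group and nonpositive in the second.

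A horizontal shear and a positive vertical scaling preserve these facts and the sign of $Q$. We may therefore assume that the groups sum to $(0,1)$ and $(0,-1)$. Their red and blue sums then have the form
$$R_1=(p,\alpha),\quad B_1=(-p,1-\alpha),\quad R_2=(-q,\beta-1),\quad B_2=(q,-\beta),$$
with $\alpha,\beta\in[0,1]$.

The pairs within the first group contribute at least $0$ to $Q$. They also contribute at least $\det(R_1,B_1)=p$, since the additional terms in this determinant are nonpositive. Likewise, the second group contributes at least $0$ and at least $\det(R_2,B_2)=q$. The remaining pairs contribute $\det(R_1,B_2)=-\beta p-\alpha q$. Hence
$$Q\ge \max(p,0)-\beta p+\max(q,0)-\alpha q\ge0. \qquad ∎$$

We identify an antisymmetric $\ell\times\ell$ matrix $G$ with the element $\Omega=\sum_{a<b}G_{ab}\,e_a\wedge e_b$ of the exterior algebra. For $\ell=2m$ we have $\Omega^m=m!\operatorname{Pf}(G)\,e_1\wedge\dots\wedge e_\ell$, and $\det G=\operatorname{Pf}(G)^2$.

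For an interval $I$ of a finite ordered index set, put
$$\omega_I=\sum_{a<b\text{ in }I}e_a\wedge e_b .$$
An *interval form* is a sum $\sum_I w_I\omega_I$ over all intervals with at least two elements, with every $w_I>0$.

Setting some of the $e_a$ to zero turns an interval form into an interval form on the remaining indices. Indeed, intervals restrict to intervals, and every interval of the smaller set arises in this way.

**Lemma 2. (Pfaffian positivity)** *An interval form on $\ell=2m\ge2$ indices has positive Pfaffian.*

**Proof.** We use induction on $m$, the case $m=1$ being clear. The set of positive weights is connected. Its closure contains the weights of $\sum_a e_a\wedge e_{a+1}$, whose Pfaffian is $1$. So it suffices to show that the Pfaffian never vanishes.

Suppose that $\Omega=\sum_Iw_I\omega_I$ has $\Omega^m=0$. Define a linear functional $\Lambda$ on elements of degree two by
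$$\eta\wedge\Omega^{m-1}=\Lambda(\eta)\,e_1\wedge\dots\wedge e_\ell .$$
Then $\Lambda(\Omega)=0$. We will show that $\Lambda(\Omega)>0$.

*Step 1: deleting two indices.* In $e_a\wedge e_b\wedge\Omega^{m-1}$ we may set $e_a=e_b=0$ inside $\Omega$. The induction hypothesis gives
$$(-1)^{a+b-1}\Lambda(e_a\wedge e_b)>0\qquad(a<b). \tag{3}$$

*Step 2: contracting three indices.* Let $J=\{a,a+1,a+2\}$. Then $\omega_J=(e_a+e_{a+1})\wedge(e_{a+1}+e_{a+2})$. In $\omega_J\wedge\Omega^{m-1}$ we may therefore substitute $e_{a+1}\mapsto-e_a$ and $e_{a+2}\mapsto e_a$ inside $\Omega$.

Consider an interval $I$ with $|I|\ge2$, so that $I\cap J\ne\{a+1\}$. The substitution kills the terms of $\omega_I$ with both indices in $J$. It sends $\sum_{c\in I\cap J}e_c$ to $e_a$ if $|I\cap J|$ is odd, and to $0$ otherwise. Thus $\omega_I$ becomes $\omega_{I'}$, where $I'$ is $I\setminus J$, with $a$ added when $|I\cap J|$ is odd.

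The set $I'$ is an interval of $\{1,\dots,\ell\}\setminus\{a+1,a+2\}$, since an interval that extends to both sides of $J$ contains $J$. Every interval $I'$ of this smaller set with $|I'|\ge2$ occurs: take $I=I'\cup J$ if $a\in I'$, and $I=I'$ otherwise.

So $\Omega$ becomes an interval form on $\ell-2$ indices. By induction, its $(m-1)$-th power is a positive multiple of the ordered product of their basis vectors. Only the term $e_{a+1}\wedge e_{a+2}$ of $\omega_J$ survives multiplication by this product. Hence
$$\Lambda(\omega_{\{a,a+1,a+2\}})>0. \tag{4}$$

*Step 3: a convex polygon.* We have $\Omega^m=0$, and $\Omega^{m-1}\ne0$ by (3). So $\Omega$ has rank $\ell-2$, and $\Omega^{m-1}$ is a wedge product of $\ell-2$ independent vectors. Up to a fixed factor, $\Lambda(e_a\wedge e_b)$ is then the determinant of the images of $e_a$ and $e_b$ in the two-dimensional quotient by their span.

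Choose coordinates in which these images $x_a$ satisfy $\Lambda(e_a\wedge e_b)=-\det(x_a,x_b)$, and put $u_a=(-1)^ax_a$. Then
$$\Lambda(e_a\wedge e_b)=(-1)^{a+b-1}\det(u_a,u_b). \tag{5}$$

By (3), $\det(u_a,u_b)>0$ for all $a<b$. The vectors $u_1,\dots,u_\ell$ thus turn counterclockwise within an angle smaller than $\pi$. The polygon $0,u_1,\dots,u_\ell$ is therefore simple and counterclockwise, and it turns left at $0$, $u_1$ and $u_\ell$. It turns left at the other vertices too, because (4) reads
$$\det(u_{a+1}-u_a,\ u_{a+2}-u_{a+1})>0 .$$
Hence the polygon is convex.

*Step 4: every interval contributes nonnegatively.* Fix an interval $I$ of size $k\ge2$ and renumber its vectors as $u_1,\dots,u_k$. This shift does not change the signs in (5). Put $u_0=u_{k+1}=0$. The vectors $g_j=u_{j+1}-u_j$, for $0\le j\le k$, are the edges of a convex polygon. Colour even indices red and odd indices blue.

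Let $s_j=\sum_{c=1}^{j}(-1)^{c-1}u_c$. For odd $j$, the red edges before $g_j$ sum to $s_j$. So the quantity in Lemma 1 is
$$Q=\sum_{j\text{ odd}}\det(s_j,u_{j+1}-u_j)=\sum_{b=1}^k(-1)^b\det(s_{b-1},u_b)=\sum_{c<b}(-1)^{b+c-1}\det(u_c,u_b).$$
By (5) this equals $\Lambda(\omega_I)$, which is therefore nonnegative. It is positive when $|I|=2$, by (3). Thus $\Lambda(\Omega)>0$, a contradiction. ∎

**Proof of Theorem 1.** Replacing $C_{ij}$ by $\mu_i\mu_jC_{ij}$ preserves signs and rank, so assume $C\mathbf 1=0$. The entries across any cut then sum to zero. Since none is zero, there are arcs in both directions, and $C$ is strongly connected.

We may assume $\Delta\ge2$. Choose a player from whom some player is at distance $\Delta$, and let $V_0,\dots,V_\Delta$ be the nonempty sets of players at each distance. If $q\ge p+2$, no arc goes from $V_p$ to $V_q$. By regularity,
$$w_{pq}:=\sum_{i\in V_p,\ j\in V_q}C_{ji}>0 .$$

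For $1\le a\le\Delta$, let $y_a$ be the indicator vector of $V_0\cup\dots\cup V_{a-1}$, and put $G_{ab}=y_a^TCy_b$. Then $G$ is antisymmetric and $\operatorname{rank}G\le\operatorname{rank}C$. For $a<b$,
$$G_{ab}=-y_a^TC(\mathbf 1-y_b)=\sum_{p<a,\ q\ge b}w_{pq}.$$
So $G$ is the interval form that gives weight $w_{pq}$ to $\{p+1,\dots,q\}$. By Lemma 2, applied after deleting one index if $\Delta$ is odd, $\operatorname{rank}G=2\lfloor\Delta/2\rfloor\ge\Delta-1$. ∎

### A.3 Proof of Theorem 2 and Corollary 1

The lower bound follows from Proposition 1 and Theorem 1, since ranks are even. For the upper bound we use a standard fact about monotone complementarity problems [9], whose proof we include.

**Lemma 3.** *Let $M$ be antisymmetric. If some $x^0>0$ satisfies $Mx^0+b>0$, then some $x>0$ satisfies $x\odot(Mx+b)=\mathbf 1$.*

**Proof.** Write $y=Mx+b$, and consider $F(x)=x\odot y$ on the nonempty open set where $x,y>0$. Its Jacobian is $\operatorname{diag}(x)\,(\operatorname{diag}(y_i/x_i)+M)$. The second factor has positive definite symmetric part, so the Jacobian is invertible and the image of $F$ is open.

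Antisymmetry gives $(x-x^0)\cdot(y-y^0)=0$, that is,
$$x\cdot y^0+x^0\cdot y=x\cdot y+x^0\cdot y^0.$$
So $x$ stays bounded when $F(x)$ does. If $F(x)$ tends to a positive vector, any limit point of $x$ still has $x,y>0$. The image is therefore also closed in the open positive orthant, and hence is the whole orthant. ∎

**Proof of the upper bound.** Take an antisymmetric $A\sim P$ of rank $r$. Perturb the vectors of its $r/2$ disks so that every principal submatrix of even order at most $r$ is nonsingular. This is possible because each such determinant is a nonzero polynomial in those vectors, and small perturbations preserve the signs of a regular game. In particular, any $r$ rows of $A$ form a basis of its row space, and likewise for columns.

*Case 1: $Ay=0$ for some nonzero $y\ge0$.* The support $S$ of $y$ has more than $r$ elements, so some $z$ supported on $S$ satisfies $Az=-A\mathbf 1$. For large $\lambda$, the vector $\mathbf 1+z+\lambda y$ is positive and lies in the kernel of $A$. So $A$ is balanced and $K_\perp(P)=r/2$.

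*Case 2: there is no such vector.* By the minimax theorem, some nonzero $y\ge0$ satisfies $Ay\ge0$. We claim that it is unique up to scale.

Let $y,y'$ be two such vectors, and let $S$ be the support of $y+y'$. From $(y+y')^TA(y+y')=0$ we see that $Ay$ and $Ay'$ vanish on $S$. If $|S|\ge r$, then $Ay=0$, which is excluded. If $|S|<r$, the principal submatrix on $S$ has a kernel of dimension at most one. This proves the claim.

Fix $t$ with $y_t>0$. Ville's theorem of the alternative says that, for a matrix $B$, either $B\alpha>0$ for some $\alpha\ge0$, or $B^T\xi\le0$ for some nonzero $\xi\ge0$. Let $B$ be $A$ without row $t$. The second alternative would give a nonzero $y'\ge0$ with $Ay'\ge0$ and $y'_t=0$, contrary to the claim. So some $\alpha\ge0$ has $(A\alpha)_j>0$ for all $j\ne t$. After perturbing and rescaling, $\alpha>0$ and $\alpha_t=1$.

Apply Lemma 3 to the coordinates other than $t$, with $b=(A_{jt})_{j\neq t}$. We obtain a new $\alpha>0$ with $\alpha_j(A\alpha)_j=1$ for all $j\ne t$. The entries of an antisymmetric matrix sum to zero, so $F_1=\operatorname{diag}(\alpha)A\operatorname{diag}(\alpha)$ satisfies
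$$F_1\mathbf 1=\mathbf 1-ne_t .$$
The same argument for $-A$ gives a player $s$ and a vector $\beta>0$ such that $F_2=\operatorname{diag}(\beta)A\operatorname{diag}(\beta)$ satisfies
$$F_2\mathbf 1=-\mathbf 1+ne_s .$$

Let $W$ be the antisymmetric matrix with weight $n$ on the arcs of a shortest path from $t$ to $s$ in $P$, and zero on all other pairs. Then $W\mathbf 1=n(e_t-e_s)$. Since $W$ involves at most $\Delta+1$ players, its rank is at most $2\lceil\Delta/2\rceil$.

The matrix $C=F_1+F_2+W$ satisfies $C\sim P$, $C\mathbf 1=0$ and $\operatorname{rank}C\le2r+2\lceil\Delta/2\rceil$. Proposition 1 concludes the proof. ∎

**Proof of Corollary 1.** A balanced matrix with the signs of $P$ exists by Theorem 2. It is singular, so its rank is at most $2\lfloor(n-1)/2\rfloor$.

The game $U_n$ has the cycle $1\to2\to\dots\to n\to1$ and diameter $n-1$, so it attains this bound by Theorem 2. Its rows are cubic polynomials in $j$, so its rank is at most four. Player $5$ beats the whole cycle $1\to2\to3\to1$, which is impossible in a single disk by Remark 3. ∎

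### A.4 Proof of Theorem 3

Label the players so that $\mathcal O$ is $1\to2\to\dots\to n\to1$. Call a disk *admissible* if $\det(z_i,z_{i+1})\ge0$ for all $i$ modulo $n$, and at least one $z_i$ is zero.

**Lemma 4.** *Every admissible disk is a limit of disks having $\mathcal O$ as a cycle.*

**Proof.** The players with nonzero vectors form disjoint paths of $\mathcal O$. Along each path choose numbers $\theta_i$ with $\theta_{i+1}-\theta_i=1$ if $z_i\cdot z_{i+1}\ge0$, and $\theta_{i+1}-\theta_i=-1$ otherwise. Rotate $z_i$ by the angle $\delta\theta_i$, for a small $\delta>0$. Each consecutive determinant on a path becomes
$$\det(z_i,z_{i+1})\cos\delta+|z_i\cdot z_{i+1}|\sin\delta>0 .$$
A further small perturbation makes the nonzero vectors pairwise nonparallel.

Now replace the zero vectors one at a time. Each new vector must satisfy one strict homogeneous linear inequality for each neighbour whose vector is already nonzero. There are at most two such inequalities, and they are linearly independent. Their solutions form a nonempty open cone. Choose in it an arbitrarily short vector parallel to none of the nonzero ones. ∎

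It therefore suffices to find $r+6$ admissible disks whose sum has the sign of $P$ on all pairs that are not consecutive on $\mathcal O$. A small perturbation from Lemma 4 keeps those signs, and makes every disk, hence the sum, positive on the arcs of $\mathcal O$.

In the first $r+5$ disks we set $z_n=0$ and consider only players below $n$. The parameter $L$ will be large, and implied constants do not depend on it.

*The first $r+1$ disks.* Take $A\sim P$ of rank $r$. Write $A_{ij}=p_i\cdot q_j$, with all $p_i,q_j$ in the $r$-dimensional subspace $\mathbf 1^\perp\subset\mathbb R^{r+1}$. After scaling $A$ down, the vectors $a_i=p_i+\mathbf 1$ and $b_j=q_j+\mathbf 1$ are positive, and $a_i\cdot b_j=A_{ij}+r+1$.

In disk $k$, give player $i$ the vector $(a_{ik}L^{-i},\,b_{ik}L^{i})$. The entries are
$$a_{ik}b_{jk}L^{j-i}-a_{jk}b_{ik}L^{i-j},$$
so the disk is admissible for large $L$. At $i<j<n$, these disks sum to
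$$(A_{ij}+r+1)L^{j-i}+O(1). \tag{6}$$

*Four disks that remove the offset.* Let $E$ be one parity class of $\{1,\dots,n-1\}$ and $F$ the other. Put $\varepsilon_i=(-1)^{\lfloor i/2\rfloor}$, so that $\varepsilon_i\varepsilon_{i-2}=-1$. Define two disks by
$$\begin{aligned}
z_i&=(L^{-i},\ \varepsilon_i), & z_i'&=0 &&(i\in E),\\
z_j&=(-L\varepsilon_{j-1},\ -L^j), & z_j'&=(-L\varepsilon_{j-1}-L^{-j},\ L^j) &&(j\in F).
\end{aligned}$$
For $i\in E$ and $j\in F$,
$$\det(z_i,z_j)=-L^{j-i}+L\varepsilon_i\varepsilon_{j-1}.$$
In particular $\det(z_i,z_{i+1})=0$ and $\det(z_{i-1},z_i)=L+L^{-1}$ whenever these neighbours lie in $F$. So the first disk is admissible. The second vanishes on all arcs of $\mathcal O$ and is admissible too.

At a pair $i<j<n$, the two disks sum to the following values.

| | $j\in E$ | $j\in F$ |
|---|---|---|
| $i\in E$ | $L^{-i}\varepsilon_j-L^{-j}\varepsilon_i$ | $-L^{j-i}+L\varepsilon_i\varepsilon_{j-1}$ |
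| $i\in F$ | $L^{i-j}-L\varepsilon_j\varepsilon_{i-1}$ | $-L^{j-i}+L^{i-j}$ |

This is $O(L)$ if $j\in E$, and $-L^{j-i}+O(L)$ if $j\in F$. Using both choices of $E$ gives four admissible disks with sum $-L^{j-i}+O(L)$ at every $i<j<n$.

Multiply these four disks by $r+1$ and add them to (6). The total is $A_{ij}L^{j-i}+O(L)$. For large $L$, it has the sign of $P_{ij}$ whenever $j-i\ge2$.

*The last player.* We use a correction supported on one row and column, as in [5, Theorem 11]. Take $z_n=(1,0)$, $z_1=z_{n-1}=0$, and $z_j=(0,P_{nj})$ for $2\le j\le n-2$. This disk is admissible. It agrees with $P$ on the nonconsecutive pairs containing $n$ and vanishes elsewhere. ∎

### A.5 Proof of Proposition 2

Suppose $U_n\sim D+D'$, where the two disks share a cycle through all players. This is also a cycle of $U_n$. It contains every arc $i\to i+1$, since that is the only arc leaving $\{1,\dots,i\}$. So both disks are positive at every $(i,i+1)$.

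Since $(U_n)_{13}<0$, we may assume $D_{13}<0$. Players $1,2,3$ then form a cycle in $D$, so a positive combination of these rows of $D$ vanishes. The same three rows of $D+D'$ are negative in all columns $j\ge5$. Let $z'_j$ be the vectors of $D'$, and let $y$ be the same combination of $z'_1,z'_2,z'_3$. We obtain $\det(y,z'_j)<0$ for all $j\ge5$.

Thus $z'_5,\dots,z'_9$ lie in an open half-plane, where the relation $\det>0$ is transitive. Hence $D'_{ij}>0$ for all $5\le i<j\le9$.

Since $(U_n)_{57}<0$, it follows that $D_{57}<0$. So a positive combination of rows $5,6,7$ of $D$ vanishes. The same combination of rows of $D+D'$ is then positive in column $9$. This is impossible, because player $9$ beats $5$, $6$ and $7$ in $U_n$. ∎

### A.6 Proof of Proposition 3

A regular transitive game has sign-rank two, and a disk with its signs is not cyclic.

A regular non-transitive game contains a cycle of length three, say $1\to2\to3\to1$. Put $d=r/2$ and write a matrix $A\sim P$ as
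$$A_{ij}=\omega(x_i,x_j):=\sum_{k=1}^d\det(x_i^k,x_j^k),\qquad x_i\in(\mathbb R^2)^d .$$
If $d=1$, this disk is cyclic by Remark 3. If $d\ge2$, perturb so that $x_1,x_2,x_3$ are linearly independent.

Split $(A_{12},A_{23},A_{31})$ into a sum of $d$ positive triples $(\alpha_k,\beta_k,\gamma_k)$, not all proportional. Put
$$y_1^k=(1,0),\qquad y_2^k=(0,\alpha_k),\qquad y_3^k=(-\beta_k/\alpha_k,-\gamma_k).$$
Their determinants around the triangle are $\alpha_k,\beta_k,\gamma_k$. Hence $\omega(y_i,y_j)=\omega(x_i,x_j)$ for $i,j\le3$. By (2), the only linear relation in the $k$-th plane has coefficients proportional to $(\beta_k,\gamma_k,\alpha_k)$. So $y_1,y_2,y_3$ are linearly independent.

Witt's theorem [10, Chapter III] states that a form-preserving linear bijection between two subspaces of a nondegenerate symplectic space extends to a symplectic automorphism. Apply an automorphism sending $x_1,x_2,x_3$ to $y_1,y_2,y_3$ to all the $x_i$. This leaves $A$ unchanged and makes $1,2,3$ a cycle in each of the $d$ disks. A small perturbation makes every disk regular while preserving these cycles and the signs of the sum. By Remark 3, all $d$ disks are then cyclic. ∎
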